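\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp oracle estimation and uncertainty quantification for quantiles with general projection structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the \emph{many quantiles + noise} model for an arbitrary finite family of structures, each a closed subset of an affine subspace. The noise distribution is unknown and satisfies three conditions with known constants. Each distribution function increases at least linearly throughout a neighborhood of its quantile. The noise is sub-exponential, or else the structures are bounded and no moments are needed. The observations split into a bounded number of groups of independent variables. We construct an estimator whose excess quantile risk satisfies an oracle inequality with \emph{leading constant one} and exponential deviations. The remainder is proportional to the dimension of the oracle structure plus the logarithm of its inverse weight. No condition is imposed on the design, and the risk may be flat at the oracle. The estimator moves every coordinate towards its own observation, and we show that all estimators confined to the linear span of the candidates can have a remainder of order $\sqrt n$. We also show that the growth and tail conditions cannot be replaced by their usual weaker forms. Finally, we construct confidence balls in the Huber loss that have oracle size, and that have coverage under an excessive bias restriction.
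\end{abstract}

\section{Introduction}

Inference on a structured mean vector in the `signal+noise' model is well understood. For any family of linear subspaces, penalized least squares is within a constant factor of the oracle \cite{BM}, and aggregation reduces this factor to one \cite{LB,Bellec}. Confidence balls of oracle size exist under the \emph{excessive bias restriction} (EBR) \cite{B17,BN}. These results assume light tails, but nothing about the position of the subspaces. They therefore cover smoothness, sparsity, clustering and regression with any design at once.

Belitser, Serra and Vegelien \cite{BSV} proposed to identify the signal by a quantile. One observes $X=(X_1,\dots,X_n)$ and assumes that, for a fixed $\tau\in(0,1)$,
\[
\PP(X_i\le\theta_i)=\tau,\qquad i=1,\dots,n.
\]
For coordinate subspaces, they proved an oracle inequality in the quantile loss with an unspecified leading constant, and they constructed confidence balls under EBR. Projection onto a coordinate subspace only copies or deletes observations, and their proofs do not use the quantile restriction. The restriction becomes essential when observations share parameters, as in quantile regression \cite{KB}. We ask whether the general theory for means, including the leading constant one, has a counterpart for quantiles.

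The obstacle is \emph{curvature}. The squared loss is strongly convex everywhere, whereas the quantile risk is curved only where the noise has mass. The usual assumption provides curvature near the true quantile. The best approximation within a misspecified structure may lie elsewhere.

Earlier results reflect this obstacle. Fast rates for sparse quantile regression were obtained under conditions on the design \cite{BC}. The general theory of \cite{PC} for the quantile sequence model concerns correctly specified convex constraints, and for arbitrary designs it gives the slow rate. The inequalities with leading constant one that we know of either have a square root remainder \cite{SY}, or assume strong convexity or a Bernstein condition at the oracle \cite{LR,GW,ACL}. For the related hinge loss with random design, a square root remainder is unavoidable, even under a margin assumption \cite{Lecue}.

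The many quantiles model offers a way around the obstacle, because every quantile comes with \emph{its own observation}. Where the risk is not curved, it has a slope bounded away from zero, and a single observation is correlated with the sign of that slope. We take two candidates and move each coordinate of their midpoint towards the corresponding observation, by an amount proportional to their disagreement. On average, this gains as much as curvature would have gained (Lemma \ref{lem_gain}).

This step is the new ingredient. The choice of the two candidates adapts the star algorithm of \cite{Aud}; see also \cite{DRZ,Men}. That an estimator may profit from leaving the model is known in other settings, for example in logistic regression \cite{Foster}.

Our contributions are as follows. The first two assume Conditions C1--C3 below: linear growth near the quantile, sub-exponential noise or bounded structures, and limited dependence, all with known constants.
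\begin{itemize}
\item For any finite family of structures $L_I$, with dimensions $d_I$ and weights $\pi_I$, we construct $\tilde\theta$ such that, for each $x\ge1$, with probability at least $1-e^{-x}$,
\[
\cE(\tilde\theta)\le\min_I\Big\{\min_{u\in L_I}\cE(u)+\kappa\big(d_I+\log\tfrac1{\pi_I}\big)\Big\}+\kappa x .
\]
Here $\cE$ is the excess quantile risk, and $\kappa$ depends only on the constants in the conditions. In particular, this gives the fast rate with leading constant one for sparse quantile regression with every fixed design.
\item For the same families we construct confidence balls in the Huber loss. They always have oracle size, and they have coverage under EBR.
\item For the median we prove four lower bounds. No linear combination of the candidates satisfies the above inequality, and both terms of the remainder are needed. No estimator satisfies it if growth is assumed only at the quantile itself, or if exponential tails are replaced by moments for unbounded structures.
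\end{itemize}

Section \ref{sec_prelim} states the conditions and defines the procedure. Section \ref{sec_main} contains the results, and Section \ref{sec_proofs} the proofs.

\section{Robust model and preliminaries}
\label{sec_prelim}

The model is
\[
X_i=\theta_i+\xi_i,\qquad \PP(\xi_i\le0)=\tau,\qquad i\in[n]=\{1,\dots,n\}.
\]
Let $F_i$ be the distribution function of $X_i$. For a vector $y$ of any length, the \emph{quantile loss} is $\rho(y)=\sum_i y_i(\tau-1\{y_i\le0\})$. The \emph{excess quantile risk} of $u\in\RR^n$ is
\[
\cE(u)=\EE\big[\rho(X-u)-\rho(X-\theta)\big]=\sum_{i=1}^n\cE_i(u_i),
\qquad \cE_i(t)=\int_{\theta_i}^t(F_i(s)-\tau)\,ds .
\]
It is finite without any moment assumption. Each $\cE_i$ is nonnegative, convex and $1$-Lipschitz. For an estimator $\bar\theta$, the random variable $\cE(\bar\theta)$ is the regret in predicting an independent copy of $X$.

The \emph{Huber loss} is $H(t)=t^2/2$ for $|t|\le1$ and $H(t)=|t|-\frac12$ otherwise. For vectors we set $H(y)=\sum_iH(y_i)$. This function is even and convex, and
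\begin{equation}
\label{huber}
|t|-\tfrac12\le H(t)\le|t|,\qquad H(cy)\le c^2H(y)\ \ (c\ge1),\qquad H(y+y')\le2H(y)+2H(y').
\end{equation}

Let $\mathcal I$ be a finite set. For $I\in\mathcal I$, the \emph{structure} $L_I\subseteq\RR^n$ is a nonempty closed subset of an affine subspace of dimension at most $d_I$. Fix weights $\pi_I>0$ with $\sum_I\pi_I\le1$, and define the \emph{complexity}
\[
p(I)=d_I+\log(1/\pi_I).
\]
We do not assume that $\theta$ belongs to any $L_I$. The conditions are the following.

\medskip\noindent
{\sc Condition C1.} For some $\alpha>0$ and all $i$,
\[
F_i(t)-F_i(s)\ge\alpha(t-s)\quad\text{whenever}\quad\theta_i-1\le s\le t\le\theta_i+1 .
\]
{\sc Condition C2.} For some $A>0$ and each $i$, either $\EE e^{|\xi_i|/A}\le2$, or $|u_i-v_i|\le A$ for all $u,v\in\bigcup_IL_I$.

\medskip\noindent
{\sc Condition C3.} The set $[n]$ can be split into $\chi$ groups such that, within each group, the $X_i$ are independent.

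\begin{remark}
Condition C1 holds if the density is at least $\alpha$ near the quantile. The radius of the neighborhood only fixes the unit of measurement. The $\xi_i$ may have different distributions, with atoms, and with gaps outside that neighborhood. The second option in C2 allows arbitrary tails. Condition C3 allows any dependence between groups; it holds with $\chi=m+1$ for $m$-dependent sequences.
\end{remark}

Condition C1 implies $\alpha\le\min\{\tau,1-\tau\}$. Together with the triangle inequality for $\rho$ and the Cauchy--Schwarz inequality, it also gives
\begin{equation}
\label{sandwich}
\alpha H(\theta-u)\le\cE(u)\le\rho(\theta-u)\le2H(\theta-u)+\big(2nH(\theta-u)\big)^{1/2}.
\end{equation}

Put $\gamma=\alpha^2/64$ and fix $\kappa>0$. The procedure has three steps. The first is a penalized quantile projection, as in \cite{BSV}:
\begin{equation}
\label{step1}
(\hat I,\hat\theta)\in\operatorname*{arg\,min}_{I\in\mathcal I,\ u\in L_I}\big\{\rho(X-u)+\kappa p(I)\big\}.
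\end{equation}
The second finds a competitor that fits well and differs from $\hat\theta$:
\begin{equation}
\label{step2}
(\check I,\check\theta)\in\operatorname*{arg\,min}_{I\in\mathcal I,\ v\in L_I}\big\{\rho(X-v)-\gamma H(v-\hat\theta)+\kappa p(I)\big\}.
\end{equation}
Both minima are attained, because $\gamma<\min\{\tau,1-\tau\}$ makes the criteria coercive. Any measurable choice of minimizers may be used. The third step combines the two candidates coordinate by coordinate:
\begin{equation}
\label{step3}
\tilde\theta_i=\psi(\hat\theta_i,\check\theta_i,X_i),\qquad
\psi(s,t,y)=\frac{s+t}2+\frac{\rho\big(y-\min\{s,t\}\big)-\rho\big(y-\max\{s,t\}\big)}4 .
\end{equation}
If $y$ is above both candidates, their midpoint is raised by $\tau|s-t|/4$. If $y$ is below both, it is lowered by $(1-\tau)|s-t|/4$.

Write $\cE(L_I)=\min_{u\in L_I}\cE(u)$; the minimum is attained by \eqref{sandwich}. For $\varkappa>0$, the \emph{oracle rate} is
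\[
r_\varkappa=\min_{I\in\mathcal I}\big\{\cE(L_I)+\varkappa p(I)\big\}.
\]
By \eqref{sandwich}, $\cE(L_I)$ is at most the approximation term $\min_{u\in L_I}\rho(\theta-u)$ used in \cite{BSV}.

\section{Main results}
\label{sec_main}

We start with estimation.

\begin{theorem}[Estimation]
\label{th1}
Assume C1--C3. There is $\kappa_0$, depending only on $(\alpha,A,\chi)$, such that for all $\kappa\ge\kappa_0$ and $x\ge1$ the estimator \eqref{step3} satisfies
\[
\PP\big(\cE(\tilde\theta)>r_\kappa+\kappa x\big)\le e^{-x}.
\]
In particular, $\EE\,\cE(\tilde\theta)\le r_\kappa+2\kappa$.
\end{theorem}

The oracle rate appears with the factor one, and with the same $\kappa$ as in the procedure. The estimator does not depend on $x$.

We turn to \emph{uncertainty quantification}. Since $\cE$ depends on the unknown noise, we use the balls
\[
B(\tilde\theta,R)=\{\vartheta\in\RR^n:H(\vartheta-\tilde\theta)\le R\}.
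\]
By the last inequality in \eqref{sandwich}, such a ball lies in the quantile loss ball with the same center and radius $2R+(2nR)^{1/2}$. In general, oracle size and coverage are compatible only after deceptive parameters are removed \cite{B17,BN,CS}. We use the following form of the restriction from \cite{B17,BSV}.

\medskip\noindent
{\sc Condition EBR$(t)$.} Some $I_o\in\mathcal I$ attaining $r_{4\kappa}$ satisfies $\cE(L_{I_o})\le t\,p(I_o)$.

\medskip\noindent
This condition concerns both $\theta$ and the noise, through $\cE$.

\begin{theorem}[Confidence ball]
\label{th2}
Assume C1--C3. Let $\kappa\ge\kappa_0$, $x\ge1$ and $\hat r=p(\hat I)+x$. Then
\[
\PP\big(\hat r>4r_\kappa/\kappa+2x\big)\le e^{-x}.
\]
For every $t\ge0$ there is $M(t)$, depending only on $(t,\kappa,\alpha,A,\chi)$, such that under EBR$(t)$
\[
\PP\big(\theta\notin B(\tilde\theta,M(t)\hat r)\big)\le2e^{-x}.
\]
\end{theorem}

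Two special cases of Theorem \ref{th1} illustrate its scope. Let $\|\beta\|_0$ be the number of nonzero entries of $\beta\in\RR^q$, and let $\lambda(s)=s\log(eq/s)$, with $\lambda(0)=0$.

\begin{corollary}
\label{cor}
Assume C1 and C3, and let $\kappa\ge\kappa_0$ and $x\ge1$. With suitable structures and weights, each of the following holds with probability at least $1-e^{-x}$.
\begin{enumerate}
\item[(a)] For any $u^1,\dots,u^m\in[-A/2,A/2]^n$, with no assumption on the tails,
\[
\cE(\tilde\theta)\le\min_j\cE(u^j)+\kappa(\log m+x).
\]
\item[(b)] For any $n\times q$ matrix $Z$, if $\EE e^{|\xi_i|/A}\le2$ for all $i$,
\[
\cE(\tilde\theta)\le\inf_{\beta\in\RR^q}\big\{\cE(Z\beta)+3\kappa\lambda(\|\beta\|_0)\big\}+2\kappa x.
\]
With no assumption on the tails, the same holds with the infimum restricted to $Z\beta\in[-A/2,A/2]^n$.
\end{enumerate}
\end{corollary}

The next theorem shows what cannot be improved. We write $\one=(1,\dots,1)\in\RR^n$.

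\begin{theorem}[Lower bounds]
\label{th3}
Let $\tau=1/2$ and let $\bar\theta$ be any estimator. In each part below, the distribution of $X$ has independent coordinates.
\begin{enumerate}
\item[(i)] Let $n$ be even and let $\bar\theta$ take values in the line $\RR\one$. There is a distribution satisfying C1 with $\alpha=1/8$, and $|\xi_i|\le10$, under which, with probability at least $2/5$,
\[
\cE(\bar\theta)\ge\min\{\cE(\one),\cE(-\one)\}+\sqrt n/20 .
\]
\item[(ii)] Let $w=n^{-1/4}/10$. There is a distribution with $|\xi_i|\le10$ and
\begin{equation}
\label{pointwise}
|F_i(\theta_i+t)-\tfrac12|\ge|t|/10,\qquad|t|\le1,
\end{equation}
under which
\[
\EE\,\cE(\bar\theta)\ge\min\{\cE(w\one),\cE(-w\one)\}+(3n^{1/4}-40)/1000 .
\]
\item[(iii)] Let $n\ge2$ and $T\ge1$. There is a distribution satisfying C1 with $\alpha=1/8$, and with $\|\theta\|_0\le1$, $|\xi_i|\le T+2$ and $\PP(|\xi_i|>2)\le1/n$, under which
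\[
\EE\,\cE(\bar\theta)\ge(T-1)/30 .
\]
\item[(iv)] For standard normal noise and every linear subspace $L$,
\[
\sup_{\theta\in L}\EE\,\cE(\bar\theta)\ge\tfrac17\dim L .
\]
\end{enumerate}
\end{theorem}

Part (i) concerns two fixed candidates, for which Theorem \ref{th1} has a bounded remainder. It rules out model selection, exponential weights, the star algorithm, $Q$-aggregation and every other linear combination of the candidates.

Condition \eqref{pointwise} is the growth assumption of \cite{PC}. It still gives the first inequality in \eqref{sandwich}. By \eqref{selector} below, it therefore suffices, with C2 and C3, for an oracle inequality with any leading constant larger than one. Part (ii) shows that it does not suffice for the constant one, whatever the estimator.

In part (iii), take the $n$ coordinate axes as structures, with $\pi_I=1/n$. Then $r_\kappa=\kappa(1+\log n)$. For $T=\log n$, Condition C2 holds with $A=4$, so the term $\log(1/\pi_I)$ is needed. For $T=n^{1/a}$, the noise has a bounded moment of order $a$ and the risk is of order at least $n^{1/a}$. Thus no moment condition can replace C2. Part (iv) shows that the dimension term has the right order for every subspace.

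\begin{remark}
Theorems \ref{th1} and \ref{th2} do not contain the results of \cite{BSV}. For $s$-sparse vectors, those give the rate $s\log^{1/2}(en/s)$ in the larger loss $\rho(\theta-\hat\theta)$. They assume a condition of sub-Gaussian type that permits more general dependence, and they do not need our Condition C1. Our remainder $s\log(en/s)$ reflects exponential tails.
\end{remark}

\begin{remark}
The step \eqref{step3} uses $X_i$ to estimate $\theta_i$, so the results concern the observed coordinates and not prediction at new design points. For a finite list of candidates, the procedure consists of two passes through the list. For subspaces, \eqref{step2} is a nonconvex problem, and we make no claim about its computation.
\end{remark}

\section{Proofs}
\label{sec_proofs}

We first prove three lemmas. The first says that $\psi$ supplies the gain that strong convexity would supply.

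\begin{lemma}
\label{lem_gain}
Under C1, for all $i$ and all $s,t\in\RR$,
\[
\EE\,\cE_i\big(\psi(s,t,X_i)\big)\le\tfrac12\big(\cE_i(s)+\cE_i(t)\big)-\gamma H(s-t).
\]
\end{lemma}

\begin{proof}
We may assume $s<t$. Put $w=t-s$, $c=(s+t)/2$ and $g=F_i-\tau$. The slope of the chord and the convexity gap are
\[
\mu=\frac{\cE_i(t)-\cE_i(s)}w,\qquad
\Delta=\frac{\cE_i(s)+\cE_i(t)}2-\cE_i(c)=\frac12\int_0^{w/2}\big(g(c+y)-g(c-y)\big)\,dy .
\]
Let $\zeta=(\rho(X_i-s)-\rho(X_i-t))/w$. Then $|\zeta|\le1$ and $\EE\zeta=-\mu$. Moreover, $\psi(s,t,X_i)=c+\zeta w/4$ lies in the middle half of $[s,t]$.

On $[s,t]$, the chord minus $\cE_i$ is concave, vanishes at both ends, and equals $\Delta$ at $c$. It is therefore at least $\Delta/2$ on the middle half. Hence
\[
\cE_i\big(\psi(s,t,X_i)\big)\le\tfrac12\big(\cE_i(s)+\cE_i(t)\big)+\tfrac14\zeta w\mu-\tfrac12\Delta .
\]
After taking expectations, it remains to show that
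\begin{equation}
\label{dichotomy}
\tfrac14w\mu^2+\tfrac12\Delta\ge\tfrac{\alpha^2}{64}H(w).
\end{equation}

If $|c-\theta_i|\le\frac12$, then C1 gives $g(c+y)-g(c-y)\ge2\alpha\min\{y,\frac12\}$ for $y\ge0$. So $\Delta\ge\alpha H(w)/4$, and \eqref{dichotomy} holds.

Otherwise C1 gives $|g(c)|\ge\alpha/2$. The averages of $g$ over $[s,c]$ and $[c,t]$ are $\mu-2\Delta/w$ and $\mu+2\Delta/w$, and $g(c)$ lies between them. Thus $|\mu|+2\Delta/w\ge\alpha/2$, so that $|\mu|\ge\alpha/4$ or $\Delta\ge\alpha w/8$. Since $H(w)\le w$ and $\alpha\le1$, either case gives \eqref{dichotomy}.
\end{proof}

The second lemma is a standard chaining and peeling argument. We carry it out in the norm whose unit ball is a level set of $H$. This is why the position of the subspace plays no role.

\begin{lemma}
\label{lem_chain}
Let $S\subseteq\RR^N$, $z^*\in\RR^N$ and $d\ge1$. Suppose that $S-z^*$ lies in a linear subspace $V$ of dimension at most $d$. Let $W$ be a process on $S$ with continuous paths such that, for some $A_1,A_2>0$ and all $z,z'\in S$,
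\begin{align}
\log\EE e^{\nu(W(z)-W(z'))}&\le A_1H\big(\nu(z-z')\big),&&\nu>0,\label{fine}\\
\log\EE e^{\nu W(z)}&\le A_2\nu^2H(z-z^*),&&0<\nu\le1/A_2.\label{coarse}
\end{align}
For each $\epsilon\in(0,1)$ there is $C=C(\epsilon,A_1,A_2)$ such that, for each $x\ge0$, with probability at least $1-e^{-x}$,
\[
W(z)\le\epsilon H(z-z^*)+C(d+x)\quad\text{for all }z\in S .
\]
\end{lemma}

\begin{proof}
We may assume $V\ne\{0\}$. Put $\eta=\epsilon/(4+12A_1)$, and fix $R>0$ and $s\ge0$. The set $\{y\in V:H(y)\le R\}$ is a symmetric convex body in $V$. Let $\|\cdot\|$ be the norm with this unit ball, and let $S(R)=\{z\in S:H(z-z^*)\le R\}$.

For $k\ge0$, let $S_k$ be a maximal $\eta2^{-k}$-separated subset of $S(R)$. Comparing volumes gives $|S_k|\le(3\cdot2^k/\eta)^d$. Put
\[
y_k=2d\log(3\cdot2^k/\eta)+k+s .
\]
Apply \eqref{coarse} with $\nu=\eta/A_2$, Markov's inequality and a union bound. Outside an event of probability $e^{-s}$,
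\[
W(z)\le\eta R+A_2y_0/\eta\quad\text{for all }z\in S_0 .
\]
For $k\ge1$, consider the pairs $(z,z')\in S_k\times S_{k-1}$ with $\|z-z'\|\le3\eta2^{-k}$. For $\nu=2^k/(3\eta)$ they satisfy $H(\nu(z-z'))\le R$. By \eqref{fine}, outside an event of probability $e^{-k-s}$, all these pairs satisfy
\[
W(z)-W(z')\le3\eta2^{-k}(A_1R+y_k).
\]
Every $z\in S(R)$ has approximations $z_k\in S_k$ with $\|z-z_k\|\le\eta2^{-k}$, and then $\|z_k-z_{k-1}\|\le3\eta2^{-k}$. Sum the increments along this chain and use continuity. With probability at least $1-2e^{-s}$,
\[
\sup_{z\in S(R)}W(z)\le\eta(1+3A_1)R+C'(d+s)=\tfrac\epsilon4R+C'(d+s),
\]
where $C'$ depends only on $(\epsilon,A_1,A_2)$.

Apply this with $R=2^j$ and $s=x+j+2$, for all integers $j\ge0$. The exceptional probabilities add up to less than $e^{-x}$. Given $z\in S$, put $h=H(z-z^*)$ and take the least $j\ge0$ with $h\le2^j$. Then $2^j\le1+2h$, so
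\[
W(z)\le\tfrac\epsilon2h+1+C'\big(d+x+2+\log_2(1+2h)\big).
\]
Finally, $C'\log_2(1+2h)\le\frac\epsilon2h+C''$ for a constant $C''$ that depends only on $\epsilon$ and $C'$.
\end{proof}

For a fixed $u^*\in\bigcup_IL_I$, define
\begin{align*}
\phi_i(s,t,y)&=\cE_i\big(\psi(s,t,y)\big)-\tfrac12\rho(y-s)-\tfrac12\rho(y-t)+\rho(y-u_i^*),\\
W(u,v)&=\sum_{i=1}^n\big(\phi_i(u_i,v_i,X_i)-\EE\phi_i(u_i,v_i,X_i)\big).
\end{align*}

\begin{lemma}
\label{lem_W}
Assume C2 and C3. For each $\epsilon\in(0,1)$ there is $C_\epsilon$, depending only on $(\epsilon,A,\chi)$, with the following property. For each $x\ge1$, with probability at least $1-e^{-x}$,
\[
W(u,v)\le\epsilon\big(H(u-u^*)+H(v-u^*)\big)+C_\epsilon\big(p(I)+p(J)+x\big)
\]
for all $I,J\in\mathcal I$, $u\in L_I$ and $v\in L_J$.
\end{lemma}

\begin{proof}
We verify the assumptions of Lemma \ref{lem_chain} for $z=(u,v)$, $z^*=(u^*,u^*)$, $S=L_I\times L_J$ and $d=d_I+d_J+1$. As in \cite{Janson}, H\"older's inequality over the groups in C3 shows that, for any bounded variables $Y_i=Y_i(X_i)$,
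\begin{equation}
\label{holder}
\log\EE e^{\nu\sum_i(Y_i-\EE Y_i)}\le\frac1\chi\sum_i\log\EE e^{\chi\nu(Y_i-\EE Y_i)} .
\end{equation}

\emph{Verification of \eqref{fine}.} Sorting a pair of numbers is a contraction in $\ell_1$, and $\rho$ and $\cE_i$ are $1$-Lipschitz. Hence
\[
|\phi_i(u_i,v_i,y)-\phi_i(u_i',v_i',y)|\le2\delta_i,\qquad\delta_i=|u_i-u_i'|+|v_i-v_i'| .
\]
In particular, $W$ has continuous paths. If $|Y|\le c$, then Hoeffding's lemma and the bound $|Y-\EE Y|\le2c$ give
\[
\log\EE e^{\nu(Y-\EE Y)}\le\min\{\nu^2c^2/2,\,2\nu c\}\le4H(\nu c).
\]
By \eqref{holder} and \eqref{huber}, the left side of \eqref{fine} is at most
\[
\frac4\chi\sum_iH(2\chi\nu\delta_i)\le32\chi H\big(\nu(z-z')\big).
\]

\emph{Verification of \eqref{coarse}.} Now put $\delta_i=|u_i-u_i^*|+|v_i-u_i^*|$. For any $s,t$, the function $y\mapsto\rho(y-s)-\rho(y-t)$ is $1$-Lipschitz, and its range has length $|s-t|$. So $y\mapsto\phi_i(u_i,v_i,y)$ is $2$-Lipschitz, and its range has length at most $\delta_i$.

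Let $X_i'=\theta_i+\xi_i'$ be an independent copy of $X_i$, and let $D=\phi_i(u_i,v_i,X_i)-\phi_i(u_i,v_i,X_i')$. Put $\Gamma=2|\xi_i|+2|\xi_i'|$ if the first option in C2 holds for $i$, and $\Gamma=2A$ otherwise. In both cases,
\[
|D|\le\min\{\delta_i,\Gamma\},\qquad\EE e^{\Gamma/(2A)}\le4 .
\]
Consequently $D^2\le\min\{\delta_i^2,1\}(1+\Gamma^2)\le2H(\delta_i)(1+\Gamma^2)$. We use Jensen's inequality, the symmetry of $D$, and $\cosh y\le1+\frac12y^2e^{|y|}$. For $0<\nu\le1/(4A)$,
\[
\EE e^{\nu(\phi_i-\EE\phi_i)}\le\EE\cosh(\nu D)
\le1+\nu^2H(\delta_i)\,\EE\big[(1+\Gamma^2)e^{\Gamma/(4A)}\big]\le1+C_A\nu^2H(\delta_i),
\]
where $C_A$ depends only on $A$. By \eqref{holder} and \eqref{huber}, inequality \eqref{coarse} holds with $A_2=\chi\max\{2C_A,4A\}$.

Apply Lemma \ref{lem_chain} to each pair $(I,J)$, with $x+\log(1/\pi_I)+\log(1/\pi_J)$ in place of $x$, and take a union bound. Since $x\ge1$, the claim follows with $C_\epsilon=2C$.
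\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Put $\epsilon_0=\gamma/6$ and $\kappa_0=4C_{\epsilon_0}$. Choose $I^*$ and $u^*\in L_{I^*}$ with $\cE(u^*)+\kappa p(I^*)=r_\kappa$. By Lemma \ref{lem_gain}, for all deterministic $u,v$,
\[
\sum_i\EE\phi_i(u_i,v_i,X_i)\le\cE(u^*)-\gamma H(u-v).
\]
Insert this into the definition of $W$. The resulting inequality holds for all $(u,v)$ and all values of $X$, so we may evaluate it at $(\hat\theta,\check\theta)$:
\begin{equation}
\label{basic}
\cE(\tilde\theta)\le\cE(u^*)-\gamma H(\check\theta-\hat\theta)+W(\hat\theta,\check\theta)
+\tfrac12\rho(X-\hat\theta)+\tfrac12\rho(X-\check\theta)-\rho(X-u^*).
\end{equation}
Comparing the minimizers in \eqref{step1} and \eqref{step2} with $(I^*,u^*)$ gives
\begin{align*}
\rho(X-\hat\theta)-\rho(X-u^*)&\le\kappa p(I^*)-\kappa p(\hat I),\\
\rho(X-\check\theta)-\rho(X-u^*)&\le\kappa p(I^*)-\kappa p(\check I)+\gamma H(\check\theta-\hat\theta)-\gamma H(\hat\theta-u^*).
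\end{align*}
Substitute the average of these two inequalities into \eqref{basic}:
\[
\cE(\tilde\theta)\le r_\kappa+W(\hat\theta,\check\theta)
-\tfrac\gamma2\big(H(\check\theta-\hat\theta)+H(\hat\theta-u^*)\big)-\tfrac\kappa2\big(p(\hat I)+p(\check I)\big).
\]
By \eqref{huber},
\[
H(\hat\theta-u^*)+H(\check\theta-u^*)\le3\big(H(\check\theta-\hat\theta)+H(\hat\theta-u^*)\big).
\]
On the event of Lemma \ref{lem_W} with $\epsilon=\epsilon_0$, the two negative terms therefore absorb all of $W(\hat\theta,\check\theta)$ except $C_{\epsilon_0}x\le\kappa x$. This proves the probability bound. Integrating it over $x\ge1$ gives the bound in expectation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Fix $I\in\mathcal I$, and let $u^*\in L_I$ attain $\cE(L_I)$. Since $\psi(s,s,y)=s$,
\[
W(u,u)=\cE(u)-\cE(u^*)-\rho(X-u)+\rho(X-u^*).
\]
By \eqref{huber} and \eqref{sandwich}, $H(u-u^*)\le\frac2\alpha(\cE(u)+\cE(u^*))$. Take $u=\hat\theta$, and use \eqref{step1} and Lemma \ref{lem_W}. With $\delta=4\epsilon/\alpha$, we obtain, with probability at least $1-e^{-x}$,
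\begin{equation}
\label{selector}
(1-\delta)\cE(\hat\theta)+\kappa p(\hat I)\le(1+\delta)\cE(L_I)+\kappa p(I)+C_\epsilon\big(2p(\hat I)+x\big).
\end{equation}

For the size relation, take $I=I^*$ and $\epsilon=\epsilon_0$. Then $\delta<1$ and $C_\epsilon\le\kappa/4$. So \eqref{selector} gives $\frac\kappa2p(\hat I)\le2r_\kappa+\frac\kappa4x$, and hence $\hat r\le4r_\kappa/\kappa+2x$.

For the coverage relation, take $I=I_o$, and choose $\epsilon$ so that $\delta=\kappa/(2\kappa+4t)\le\frac12$. The definition of $I_o$ gives
\[
\cE(\hat\theta)\ge\cE(L_{\hat I})\ge\cE(L_{I_o})+4\kappa p(I_o)-4\kappa p(\hat I).
\]
Inserting this into \eqref{selector} yields
\[
\kappa p(I_o)\le2\delta\,\cE(L_{I_o})+(3\kappa+2C_\epsilon)\hat r .
\]
Under EBR$(t)$, the first term on the right is at most $\frac\kappa2p(I_o)$. Thus $p(I_o)\le(6+4C_\epsilon/\kappa)\hat r$. Intersect this event with the event of Theorem \ref{th1}. With probability at least $1-2e^{-x}$,
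\[
\alpha H(\theta-\tilde\theta)\le\cE(\tilde\theta)\le r_\kappa+\kappa x\le(t+\kappa)p(I_o)+\kappa x\le\alpha M(t)\hat r,
\]
where $M(t)=\alpha^{-1}\big((t+\kappa)(6+4C_\epsilon/\kappa)+\kappa\big)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For (a), take $L_j=\{u^j\}$, $d_j=0$ and $\pi_j=1/m$.

For (b) and $I\subseteq[q]$, take $L_I=\{Z\beta:\beta_j=0\text{ for }j\notin I\}$, intersected with $[-A/2,A/2]^n$ in the bounded case. Put $d_I=|I|$ and $\pi_I=\frac12e^{-2\lambda(|I|)}$. Since $\binom qs\le e^{\lambda(s)}$ and $\lambda(s)\ge s$, we have $\sum_I\pi_I\le\frac12\sum_{s\ge0}e^{-s}<1$ and $p(I)\le3\lambda(|I|)+1$. In both parts, Theorem \ref{th1} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
For $0<w\le1$ and $|y|\le3/10$, let $G_{w,y}$ spread the mass $\frac12+y$ uniformly on $[-w-4,-w]$ and the mass $\frac12-y$ uniformly on $[w,w+4]$. For $y\ne0$, its median lies in the heavier interval, at distance $4|y|/(\frac12+|y|)$ from the gap $[-w,w]$ and at distance at least $5/2$ from the outer end. The support has diameter at most $10$. Put
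\[
R_{w,y}(t)=\int_0^t\big(G_{w,y}(s)-\tfrac12\big)\,ds .
\]
This function is convex in $t$ and affine in $y$. Direct integration gives
\begin{equation}
\label{gap}
R_{w,y}(t)=yt\quad(|t|\le w),\qquad\min_tR_{w,y}(t)\ge-|y|w-4y^2 .
\end{equation}
If $X_i\sim G_{w,y_i}$, then $\cE(u)-\cE(0)=\sum_iR_{w,y_i}(u_i)$.

The Kullback--Leibler divergence between $G_{w,y}$ and $G_{w,y'}$ is that between two Bernoulli laws. It is at most $(y-y')^2/(\frac14-y'^2)\le\frac{25}4(y-y')^2$. By Pinsker's inequality,
\begin{equation}
\label{tv}
\mathrm{TV}\Big(\bigotimes_iG_{w,y_i},\bigotimes_iG_{w,y_i'}\Big)\le2\sqrt n\,\max_i|y_i-y_i'| .
\end{equation}

\emph{Part (i).} Put $\delta=1/(20\sqrt n)$. For $\omega=\pm1$, let $\PP_\omega$ correspond to $w=1$ and $y_i=(-1)^i/4+\omega\delta$. Since $1/5\le|y_i|\le3/10$, each median is at distance more than $1$ from the gap, and C1 holds with $\alpha=1/8$.

Under $\PP_\omega$, the convex function $b\mapsto\cE(b\one)-\cE(0)$ equals $n\omega\delta b$ on $[-1,1]$. It is therefore nonnegative when $\omega b\ge0$, and it equals $-\sqrt n/20$ at $b=-\omega$. Write $\bar\theta=\bar b\one$. By \eqref{tv},
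\[
\PP_1(\bar b\ge0)+\PP_{-1}(\bar b\le0)\ge1-\tfrac15,
\]
so one of these two probabilities is at least $2/5$.

\emph{Part (ii).} Let $X_i\sim G_{w,w\sigma_i}$ with $\sigma_i=\pm1$. The density is at least $1/10$ on the support. On the gap, $|F_i-\frac12|=w$, and every point of the gap is within $10w$ of the median. Hence \eqref{pointwise} holds.

We put a prior on $\sigma$. Let $\omega=\pm1$ be a fair sign. Given $\omega$, let the $\sigma_i$ be independent with mean $8w\omega$. By \eqref{gap}, the candidate $-\omega w\one$ satisfies
\begin{equation}
\label{oracle_gain}
\EE\big[\cE(-\omega w\one)-\cE(0)\big]=-w^2\,\EE\Big[\omega\sum_i\sigma_i\Big]=-8nw^3 .
\end{equation}
Let $m_i=\EE[\sigma_i\mid X]$. Since $R_{w,y}$ is affine in $y$, conditioning on $X$ and using \eqref{gap} gives
\begin{equation}
\label{bayes_gain}
\EE\big[\cE(\bar\theta)-\cE(0)\big]=\sum_i\EE R_{w,wm_i}(\bar\theta_i)\ge-w^2\sum_i\EE\big(|m_i|+4m_i^2\big).
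\end{equation}

Let $X_{-i}$ denote the other observations, and put $m_i^0=\EE[\sigma_i\mid X_{-i}]=8w\,\EE[\omega\mid X_{-i}]$. Given $\sigma_i$, the density of $X_i$ on its support is proportional to $1+2w\sigma_is_i$, where $s_i=-\operatorname{sign}X_i$. Bayes' formula gives
\[
m_i=\frac{m_i^0+2ws_i}{1+2ws_im_i^0},\qquad\text{hence}\qquad|m_i|\le|m_i^0|+2w\le10w .
\]
Given $\omega$, the $X_i$ are independent with law $G_{w,8w^2\omega}$. The quantity $\EE|\EE[\omega\mid X_{-i}]|$ is the total variation distance between the two conditional laws of $X_{-i}$. By \eqref{tv}, it is at most $32\sqrt nw^2=0.32$. So $\EE|m_i|\le5w$.

By \eqref{oracle_gain} and \eqref{bayes_gain}, the prior average of $\EE\,\cE(\bar\theta)-\min\{\cE(w\one),\cE(-w\one)\}$ is at least
\[
3nw^3-400nw^4=(3n^{1/4}-40)/1000 .
\]
Some value of $\sigma$ attains at least this average.

\emph{Part (iii).} We disguise a signal as noise, a standard device; cf.\ \cite{CCNT}. Let $U_a$ be the uniform law on $[a-2,a+2]$. Under $Q_0$, the $X_i$ are independent with law
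\[
(1-\tfrac1n)U_0+\tfrac1{2n}U_T+\tfrac1{2n}U_{-T},
\]
so that $\theta=0$. Under $Q_{j,\pm}$, we have $\theta=\pm Te_j$, where $e_j$ is the $j$th unit vector, and the noise has law $U_0$. All these distributions have the stated properties.

Let $\bar Q$ be the average of the $2n$ laws $Q_{j,\pm}$. Keeping only the terms of $Q_0$ with exactly one shifted coordinate shows that
\[
Q_0\ge(1-\tfrac1n)^{n-1}\bar Q\ge e^{-1}\bar Q .
\]
Suppose that $\EE\,\cE(\bar\theta)\le\varrho$ under all $2n+1$ laws. By \eqref{sandwich}, $\EE_{\bar Q}H(\bar\theta)\le8e\varrho$ and $\EE_{Q_{j,\pm}}H(\bar\theta\mp Te_j)\le8\varrho$. By \eqref{huber}, $H(\bar\theta)+H(\bar\theta\mp Te_j)\ge T-1$. Averaging gives $T-1\le8(e+1)\varrho\le30\varrho$.

\emph{Part (iv).} Let $\Pi$ be the orthogonal projector onto $L$, and take the prior $\theta\sim\mathrm N(0,9\Pi)$. The posterior law of $\theta_i$ is normal with variance $v_i=0.9\,\Pi_{ii}\le1$. So the predictive law of a new observation at coordinate $i$ is normal with variance $1+v_i$. Since $\rho(t)=|t|/2$, the smallest posterior expectation of $\cE_i$ is
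\[
\frac{\sqrt{1+v_i}-1}{\sqrt{2\pi}}\ge\frac{(\sqrt2-1)v_i}{\sqrt{2\pi}}\ge\frac{\Pi_{ii}}7 .
\]
It remains to sum over $i$ and use $\sum_i\Pi_{ii}=\dim L$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACL} P. Alquier, V. Cottet and G. Lecu\'e. Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. \emph{Ann. Statist.} 47 (2019), 2117--2144.

\bibitem{Aud} J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. \emph{Adv. Neural Inf. Process. Syst.} 20 (2008).

\bibitem{B17} E. Belitser. On coverage and local radial rates of credible sets. \emph{Ann. Statist.} 45 (2017), 1124--1151.

\bibitem{BN} E. Belitser and N. Nurushev. General framework for projection structures. arXiv:1904.01003 (2019).

\bibitem{BSV} E. Belitser, P. Serra and A. Vegelien. Robust oracle estimation and uncertainty quantification for possibly sparse quantiles. arXiv:2211.10279 (2022).

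\bibitem{Bellec} P. C. Bellec. Optimal bounds for aggregation of affine estimators. \emph{Ann. Statist.} 46 (2018), 30--59.

\bibitem{BC} A. Belloni and V. Chernozhukov. $\ell_1$-penalized quantile regression in high-dimensional sparse models. \emph{Ann. Statist.} 39 (2011), 82--130.

\bibitem{BM} L. Birg\'e and P. Massart. Gaussian model selection. \emph{J. Eur. Math. Soc.} 3 (2001), 203--268.

\bibitem{CS} I. Castillo and B. Szab\'o. Spike and slab empirical Bayes sparse credible sets. \emph{Bernoulli} 26 (2020), 127--158.

\bibitem{CCNT} L. Comminges, O. Collier, M. Ndaoud and A. B. Tsybakov. Adaptive robust estimation in sparse vector model. \emph{Ann. Statist.} 49 (2021), 1347--1377.

\bibitem{DRZ} D. Dai, P. Rigollet and T. Zhang. Deviation optimal learning using greedy $Q$-aggregation. \emph{Ann. Statist.} 40 (2012), 1878--1905.

\bibitem{Foster} D. J. Foster, S. Kale, H. Luo, M. Mohri and K. Sridharan. Logistic regression: the importance of being improper. \emph{Conference on Learning Theory} (2018).

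\bibitem{GW} P. Gaillard and O. Wintenberger. Sparse accelerated exponential weights. arXiv:1610.05022 (2016).

\bibitem{Janson} S. Janson. Large deviations for sums of partly dependent random variables. \emph{Random Structures Algorithms} 24 (2004), 234--248.

\bibitem{KB} R. Koenker and G. Bassett. Regression quantiles. \emph{Econometrica} 46 (1978), 33--50.

\bibitem{Lecue} G. Lecu\'e. Optimal rates of aggregation in classification under low noise assumption. \emph{Bernoulli} 13 (2007), 1000--1022.

\bibitem{LR} G. Lecu\'e and P. Rigollet. Optimal learning with $Q$-aggregation. \emph{Ann. Statist.} 42 (2014), 211--224.

\bibitem{LB} G. Leung and A. R. Barron. Information theory and mixing least-squares regressions. \emph{IEEE Trans. Inform. Theory} 52 (2006), 3396--3410.

\bibitem{PC} O. H. Madrid Padilla and S. Chatterjee. Risk bounds for quantile trend filtering. \emph{Biometrika} 109 (2022), 751--768.

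\bibitem{Men} S. Mendelson. An unrestricted learning procedure. \emph{J. ACM} 66 (2019), Article 42.

\bibitem{SY} K. Shan and Y. Yang. Combining regression quantile estimators. \emph{Statist. Sinica} 19 (2009), 1171--1191.

\end{thebibliography}
\end{document}
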